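# How Many Local Optima Survive an Iteratively Adjusted Prior? A Counting Law for CORALS

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the local optima of trimmed regression at which the REWRAP framework of Fan, Ng and Hu can still stop. REWRAP repeatedly solves a trimmed regression problem under a Gaussian prior centred at the previous estimate. For Gaussian covariates in dimension $d\le n^{1/2-c}$, we show that the expected number of its fixed points near a population stationary point is asymptotically a ratio of four determinants. The formula covers anisotropic priors and corruptions that depend on the covariates. It is the same for the local inner solver used in CORALS and for an oracle that solves every inner problem globally. For the oracle we also determine the order of the typical count. With penalty matrix $\tau I$ and $d\to\infty$, the fixed point is unique with high probability if and only if $\tau=o(n/d)$. For $n/d\ll\tau\lesssim n$ there are $\exp(\Theta(\tau d/n))$ fixed points.

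## 1 Introduction

Robust least-squares regression fits a linear model when some responses cannot be trusted. Given covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, responses $\mathbf y\in\mathbb R^n$ and an integer $k$, it minimizes the least trimmed squares (LTS) objective [3]
$$
F(w)=\min_{|S|=n-k}Q_S(w),\qquad Q_S(w)=\frac1{2n}\sum_{i\in S}(y_i-x_i^Tw)^2 .\tag{1}
$$
This function is not convex. Each of its local minima is a fixed point of concentration steps [4], of TORRENT [5] and of CRR [6].

Fan, Li and Hu [2] added a Gaussian prior to CRR and obtained the algorithm TRIP. Fan, Ng and Hu [1] proposed to call such an algorithm repeatedly, moving the prior mean to the latest estimate each time. They named the framework REWRAP, and its instance built on TRIP is CORALS. They compare sufficient conditions for convergence, and they suggest by analogy with momentum that CORALS can leave local optima of (1).

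This raises a quantitative question. **How many local optima remain fixed points once the prior is added, and would a better inner solver leave fewer?**

Earlier counts concern local minima themselves. Krivulin [7] found their number for least median of squares, and Klouda [8] bounded the number of quadratic pieces of (1). For smooth losses and large samples, empirical critical points correspond one to one with nondegenerate population critical points [9]. The Kac–Rice method gives counts for smooth losses when $d$ is proportional to $n$ [10, 11], including Tukey's loss [12]. Wang, Díaz and Jiang [13] showed that benign population landscapes need not transfer to nonsmooth empirical risks.

All these results count points defined by a local condition. Whether a point is fixed by REWRAP depends on a global minimization, or on the whole trajectory of the inner solver. We know of no earlier count of this kind.

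**Contribution:** We prove an asymptotically exact formula for the expected number of fixed points (Theorem 1). It holds both for CORALS and for the globally solved iteration, because a volume identity removes the solver from the calculation. For example, trim half of a clean Gaussian sample and use the value $\tau=0.049n$ from [1]. Both methods then have $(1.536\ldots+o(1))^d$ fixed points in expectation. For the globally solved iteration we also show that $\tau\asymp n/d$ is the threshold between a unique fixed point and a growing number of them (Theorem 2).

**Paper Organization:** Section 2 gives the model. Section 3 describes the two solvers and the idea of the count. Section 4 states the theorems, Section 5 evaluates them under oblivious attacks, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Fix a constant $K>2$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $K$. We take $n\ge C$. The observations are independent copies of
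$$
y=x^Tw^*+b+\epsilon,\qquad x\sim\mathcal N(0,I_d),\qquad \epsilon\sim\mathcal N(0,1).
$$
The noise $\epsilon$ is independent of $(x,b)$. The corruption $b$ has sub-Gaussian norm at most $K$ and may depend arbitrarily on $x$ and $w^*$.

Let $M\succeq0$ be the penalty matrix of the prior, and write $P=M/n$ and $a=1-k/n$. We assume
$$
1/K\le a\le 1-1/K,\qquad \|P\|\le K,\qquad d\le n^{1/2-1/K}.
$$
Put $r_i(w)=y_i-x_i^Tw$, $G=XX^T/n$, $G_S=X_SX_S^T/n$ and $\|v\|_P^2=v^TPv$. A set $S$ is *optimal at $w$* if it attains the minimum in (1). We write $S(w)$ for the optimal set with ties broken by index, and $\nabla F(w)=\nabla Q_{S(w)}(w)$.

**Definition 1 (Trap).** A trap is a point $w$ such that $\nabla Q_S(w)=0$ for some $S$ optimal at $w$.

Almost surely, the traps are exactly the local minimizers of $F$.

For $r(w)=y-x^Tw$, define $t(w)$ by $\mathbb P(|r(w)|\le t(w))=a$. The population objective is
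$$
f(w)=\tfrac12\,\mathbb E\big[r(w)^2\,1\{|r(w)|\le t(w)\}\big].
$$
We study a point $w^\circ$ with $\nabla f(w^\circ)=0$ and $\|w^\circ-w^*\|\le K$. It may be a spurious solution created by the attack. Write $r=r(w^\circ)$ and $t=t(w^\circ)$, and let $\omega$ be the density of $|r|$ at $t$. Two matrices govern the count:
$$
A=\mathbb E\big[xx^T1\{|r|\le t\}\big],\qquad 
H=\nabla^2f(w^\circ)=A-t\,\omega\,\mathrm{Cov}\big(\mathrm{sign}(r)\,x\;\big|\;|r|=t\big).\tag{2}
$$
The matrix $A$ is the curvature of a single quadratic piece of $F$. The matrix $H\preceq A$ is the average curvature, which includes the concave creases between pieces. We assume $\|H^{-1}\|\le K$.

**Definition 2 (Cluster).** The cluster of $w^\circ$ is the set of traps within distance $r_0$ of $w^\circ$. Here $r_0>0$ is a sufficiently small constant depending on $K$.

## 3 Methodology

### 3.1 Two Inner Solvers

With prior mean $\mu$, one step of REWRAP addresses the problem
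$$
\min_w\;F(w)+\tfrac12\|w-\mu\|_P^2 .\tag{3}
$$
We write $\Psi(\mu)$ for the point that the inner solver finds.

The **exact solver** returns a global minimizer of (3), with ties broken lexicographically. REWRAP is then the proximal point method [14].

**TRIP** starts every call from the corruption estimate $\mathbf b^0=0$. In terms of $w^s=(XX^T+M)^{-1}(X(\mathbf y-\mathbf b^s)+M\mu)$, its hard thresholding iteration [1, Algorithm 4] reads
$$
w^0=(G+P)^{-1}(X\mathbf y/n+P\mu),\qquad 
w^{s+1}=(G+P)^{-1}\big(Gw^s-\nabla F(w^s)+P\mu\big).\tag{4}
$$
We run it to its limit $\Psi(\mu)$, which exists by Appendix A. CORALS then refits without the penalty and moves to
$$
\mu^+=\mu+(I+G^{-1}P)(\Psi(\mu)-\mu).
$$

For either solver, $\mu$ is a fixed point of the outer iteration exactly when $\Psi(\mu)=\mu$. Every fixed point is a trap. Let $N_M$ be the number of fixed points in the cluster, and let $N_{\rm all}$ be the size of the cluster.

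### 3.2 Relationship Between Restarts and Momentum

A momentum method placed at rest at a trap never moves. The same would be true of CORALS if TRIP started from $w^0=\mu$. CORALS can leave a trap only because it resets $\mathbf b^0$ to zero. The prior then pulls the restarted solver back towards the trap, so a stronger prior should leave more fixed points. Theorem 1 quantifies this.

### 3.3 Why the Solver Drops Out

Here is the idea behind the proof. Replace $P\mu$ by an arbitrary vector $z$, and let $\mathcal R$ be the set of all possible outputs of the solver. There is one output for each $z$. Hence $w\mapsto\nabla F(w)+Pw$ is a bijection from $\mathcal R$ onto $\mathbb R^d$, up to null sets.

This map expands volume by about $\det(A+P)$ within each piece, but only by $\det(H+P)$ on average. So $\mathcal R$ fills a fraction $\det(H+P)/\det(A+P)$ of the space near $w^\circ$, whichever points it contains. A trap is a fixed point exactly when it lies in $\mathcal R$. Responses that are never trimmed move the traps at random without changing $\mathcal R$ locally, which turns the volume fraction into a count.

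## 4 Theoretical Analysis

A prior may abandon a whole cluster. Suppose that some $v$ with $\|v-w^\circ\|\le K$ satisfies $f(v)+\frac12\|v-w^\circ\|_P^2\le f(w^\circ)-1/K$. Then the exact solver has $N_M=0$ with probability at least $1-n^{-4d}$, by (7) below. We treat clusters that are kept at the population level, in the following sense.

**Condition X (for the exact solver).** For all $w$,
$$
f(w)+\tfrac12\|w-w^\circ\|_P^2\ge f(w^\circ)+\|w-w^\circ\|^2/K .
$$

**Condition T (for TRIP).** Let $\bar w^s$ be the iterates (4) with $\mu=w^\circ$ and with $G,\ X\mathbf y/n,\ F$ replaced by $I,\ \mathbb E[xy],\ f$. Then $\sum_s\|\bar w^s-w^\circ\|\le K$, and $H+P\succeq I/K$.

Condition X also implies $H+P\succeq I/K$. Put $\delta_n=(d/n)^{1/4}\log n$, which tends to zero.

**Theorem 1.** *For the exact solver under Condition X, and for CORALS under Condition T,*
$$
\mathbb E N_M=\frac{\det A\;\det(H+P)}{|\det H|\;\det(A+P)}\;\exp\Big(O\big(\|P\|\,d\,\delta_n+1/n\big)\Big).\tag{5}
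$$

For comparison, the proof also gives the ordinary Kac–Rice count $\mathbb EN_{\rm all}=e^{O(d\delta_n)}\det A/|\det H|$. Up to the stated errors, the surviving share is therefore $\det(H+P)/\det(A+P)$. This share increases with $P$ because $A\succeq H$.

The two solvers need not keep the same traps, but they keep the same number on average. For $d\le n^{1/6}$ the error factor in (5) is $1+o(1)$.

An exponentially large expectation could come from rare samples. For the exact solver, the next theorem shows that typical samples have a count of the same exponential order.

**Theorem 2.** *Suppose that Condition X holds with $P=0$. Use the exact solver with $M=\tau I$, where $0<\tau\le Kn$. Then, for every $m\ge1$,*
$$
\mathbb P(N_M\ne1)\le \frac{C(\tau d+1)}n,\qquad 
\mathbb P(N_M\ge m)\le \frac{Ce^{C\tau d/n}}m,\qquad
\mathbb P(N_M\le m)\le m\,e^{-c\tau d/n}+Ce^{-d}.
$$
*If $d\to\infty$, then $\mathbb P(N_M=1)\to1$ if and only if $\tau=o(n/d)$. If $\tau d/n\to\infty$, then $c\,\tau d/n\le\log N_M\le C\,\tau d/n$ with probability tending to one.*

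The last of the three bounds uses a shift of the responses. This adapts Ta-Shma's proof of the isolation lemma [15], with the shift reversed. It also uses the swap condition for LTS optima due to Hawkins [16].

## 5 Oblivious Attacks

Suppose that $b$ is independent of $x$. For $\sigma\ge1$, let $t_\sigma$ be the $a$-quantile of $|b+\sigma\epsilon|$ and let $\omega_\sigma$ be its density there. Put $h(\sigma)=a-t_\sigma\omega_\sigma$ and $h=h(1)$.

For clean data, $h(\sigma)=\mathbb E[\epsilon^21\{|\epsilon|\le t_1\}]>0$ for every $\sigma$. In general, the density and distribution function of $b/\sigma+\epsilon$ are uniformly within $\mathbb P(b\neq0)$ of the standard normal ones. Hence $\inf_\sigma h(\sigma)>0$ whenever the corruption rate is below a constant depending on $a$.

**Corollary 3.** *Suppose that $h(\sigma)\ge2/K$ for all $\sigma\ge1$. Let $M=\tau I$ and $\kappa=\tau/n\in(0,K]$.*

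1. *For both solvers, the expected number of fixed points in all of $\mathbb R^d$ is*
$$
\left(1+\frac{\kappa(a-h)}{h(a+\kappa)}\right)^{d}e^{O(\kappa d\delta_n+1/n)} .
$$
2. *Let $d\to\infty$. The probability that exactly solved REWRAP converges to the LTS estimator from every starting point tends to one if and only if $\tau=o(n/d)$.*

In the critical window $\tau=\lambda n/d$ with $d\to\infty$, the expectation in part 1 is $\exp(\lambda(1/h-1/a))+o(1)$.

The table gives the base of the exponential growth in $d$ for clean data. Its entries are evaluations of the formulas, not simulations.

| Trimmed fraction $k/n$ | $h$ | All traps | CORALS or exact solver, $\tau=0.049n$ |
|---|---|---|---|
| 0.10 | 0.561 | 1.61 | 1.03 |
| 0.25 | 0.276 | 2.71 | 1.11 |
| 0.50 | 0.0713 | 7.01 | 1.54 |

## 6 Conclusion

Within a cluster that it keeps, REWRAP retains a share $\det(H+P)/\det(A+P)$ of the expected number of traps. Replacing TRIP by a global solver does not change this share. A prior of strength proportional to $n$ leaves exponentially many fixed points, and the exact iteration has a unique one only below the scale $n/d$.

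These are results about optimization, and they make no claim about the breakdown point. With high probability, all traps in a cluster lie within $O(\sqrt{d\log n/n})$ of $w^\circ$. For CORALS itself we have determined only the expected count. Whether Theorem 2 also holds for CORALS remains open.

## A Basic Properties of the Model

Both solvers commute with translations of the parameter, so we take $w^\circ=0$ in Appendices A–D. Then $y=\nu+\epsilon$, where $\nu$ has sub-Gaussian norm at most $C$ and $\epsilon$ is independent of $(x,\nu)$. Put $\rho=\sqrt{d\log n/n}$.

**Generic data.** The following properties hold almost surely.

1. Any $d$ covariates are linearly independent, and $x_i\ne\pm x_j$ for $i\neq j$. So each $Q_S$ has a unique minimizer $w_S$. The set $Z$ of points with several optimal sets lies in the hyperplanes $r_i=\pm r_j$. These hyperplanes cut out at most $n^{2d}$ cells, so at most $n^{2d}$ sets are ever uniquely optimal.
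2. No $w_S$ has $|r_i|=|r_j|$ with $i\in S$ and $j\notin S$, because $y_j$ has a conditional density. So traps avoid $Z$, and there are at most $n^{2d}$ of them.
3. For $S'\ne S$ we have $\min_v[Q_{S'}(v)+\frac12\|v-w_S\|_P^2]\ne Q_S(w_S)$, and likewise with $P=0$. Indeed, the difference is a quadratic form in $\mathbf y$. It is positive at the $j$th coordinate vector for $j\in S'\setminus S$.

**Tilted solvers.** Let $\Psi[z]$ be the output when $P\mu$ is replaced by $z\in\mathbb R^d$. The objective is then $J(w)=F(w)+\frac12\|w\|_P^2-z^Tw$. Both solvers satisfy
$$
\nabla Q_S(w)+Pw=z\quad\text{at }w=\Psi[z],\text{ for some }S\text{ optimal at }w.\tag{6}
$$
This is clear for the exact solver. For TRIP, the inequality $G_S\preceq G$ gives
$$
J(w^{s+1})\le J(w^s)-\tfrac12\|w^{s+1}-w^s\|_{G+P}^2 .
$$
Since $J$ is coercive, the iterates are bounded and the steps tend to zero. Every limit point satisfies (6), which has finitely many solutions. Hence the iterates converge.

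**The population objective.** Define
$$
q(w,\theta)=\mathbb P(|r(w)|\le\theta),\qquad \gamma(w,\theta)=-\mathbb E\big[x\,r(w)1\{|r(w)|\le\theta\}\big].
$$
Integrate over $\epsilon$ first. For bounded $(w,\theta)$, this shows that the first two derivatives of $q$ and $\gamma$ have operator norm at most $C$, and that $\partial_\theta q\ge c$. We always have $\partial_\theta q\le1$, so $t(w)\ge a$. For bounded $w$ we also have $t(w)\le C$.

The function $\frac12\mathbb E\min(r(w)^2,\theta^2)-\frac12(1-a)\theta^2$ equals $f(w)$ at $\theta=t(w)$, and its $\theta$-derivative vanishes there. Thus $\nabla f(w)=\gamma(w,t(w))$. By the implicit function theorem, $\nabla^2f$ is bounded and Lipschitz on bounded sets.

Let $\bar x=\mathbb E[\mathrm{sign}(r)x\mid |r|=t]$. At $(0,t)$,
$$
\partial_wq=\omega\bar x,\qquad \partial_\theta q=\omega,\qquad \partial_w\gamma=A-t\omega\,\mathbb E[xx^T\mid|r|=t],\qquad\partial_\theta\gamma=-t\omega\bar x .
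$$
These identities give (2).

## B SSC/SSS and Concentration Guarantees

Part (a) of the next lemma contains the subset strong smoothness and convexity properties of [5]. Let $S^\circ=\{i:|y_i|\le t\}$.

**Lemma 4.** *Fix constants $c_0\in(0,1/K]$, $R_0$ and $R$. With probability at least $1-n^{-4d}$, the data are generic and the following hold.*

*(a) For all $T\subseteq[n]$, $\|X_T\|^2\le C(d+|T|)\log n$. If $|T|\ge c_0n$, then $X_TX_T^T\succeq cnI$. Also $\|\mathbf y\|^2\le Cn$ and $\|G-I\|+\|X\mathbf y/n-\mathbb E[xy]\|\le C\rho$.*

*(b) If $\|w\|\le R_0$ and $S$ is optimal at $w$, then $\nabla Q_S(w)=\nabla f(w)+O(\rho)$. The absolute residuals of ranks $n-k$ and $n-k+1$ are $t(w)+O(\rho)$.*

*(c) There is a random vector $\zeta$ with $\|\zeta\|\le C\rho$ such that, if $\|w\|\le R\rho$ and $S$ is optimal at $w$,*
$$
\nabla Q_S(w)=\zeta+Hw+O(\rho^{3/2}),\qquad |S\triangle S^\circ|\le Cn\rho,\qquad \|G_S-A\|\le C\rho\log n .
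$$
*At most $Cn\rho$ indices satisfy $||y_i|-t|\le\rho$.*

*Moreover, $\mathbb P(\|\zeta\|>C\sqrt{d/n})\le e^{-d}$. Only the constants in the display of (c) depend on $R$.*

*Proof.* For a fixed unit vector $e$, at most $c_0n/4$ indices have $|e^Tx_i|\le c_0/8$, except with probability $e^{-cn}$. A $1/n$-net then gives the lower eigenvalue bound. The rest of (a) follows from the standard Gaussian matrix and Bernstein inequalities [17], with a union bound over $T$. So does $\|G_{S^\circ}-A\|\le C\rho$.

For bounded $(w,\theta)$, set
$$
V_i(w,\theta)=1\{|r_i(w)|\le\theta\}\,\big(1,\,-x_ir_i(w)\big),\qquad W=\frac1n\sum_iV_i-(q,\gamma),\qquad v=\|w\|+|\theta-t| .
$$
Each $e^TV_i$ is sub-Gaussian. Given $x_i$, the indicators at $(w,\theta)$ and $(0,t)$ differ with probability at most $C(|x_i^Tw|+|\theta-t|)$. Truncated residuals are bounded, so
$$
\mathbb E\big|e^T\big(V_i(w,\theta)-V_i(0,t)\big)\big|^j\le j!\,C^jv\qquad(j\ge2).
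$$
Apply Bernstein's inequality on an $n^{-3}$-net of $(w,\theta)$ and a $\frac12$-net of $e$. With the required probability,
$$
\|W(w,\theta)\|\le C\rho,\qquad\|W(w,\theta)-W(0,t)\|\le C(\rho\sqrt v+\rho^2),
$$
and at most $Cn(v+\rho^2)$ indicators differ.

These bounds extend off the net. At a net point, the probability that $j$ indices satisfy $||r_i|-\theta|\le n^{-2}$ is at most $(C/n)^j$. So we may assume that every net point has at most $Cd$ such indices. Only their indicators can change within distance $n^{-3}$, and by (a) they contribute $O(\rho^2)$. The remaining terms change by less than $\rho^2$ in total. For the same reason, ties at a threshold involve at most $Cd$ indices and contribute $O(\rho^2)$.

Since $\partial_\theta q\ge c$, both order statistics in (b) are $t(w)+O(\rho)$. Let $\hat t(w)$ be the one of rank $n-k$. Then
$$
\big(a,\nabla Q_S(w)\big)=(q,\gamma)(w,\hat t(w))+W(w,\hat t(w))+O(\rho^2),
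$$
which proves (b).

For $\|w\|\le R\rho$, we may replace $W(w,\hat t(w))$ by $W(0,t)=:(W_1,W_2)$ at a cost of $O(\rho^{3/2})$. The first coordinate gives $\hat t(w)=t(w)-W_1/\omega+O(\rho^{3/2})$. The other coordinates give the expansion in (c), with $\zeta=W_2-W_1\partial_\theta\gamma(0,t)/\omega$. This is an average of independent centred sub-Gaussian vectors, which gives its tail bound.

The two counts in (c) follow from the bound on differing indicators. The bound on $G_S$ follows from (a) applied to $S\triangle S^\circ$. ∎

Call such data *good*. By (a), all solutions of (6) with $\|z\|\le1$, and all traps, have norm at most $C$. Choose $R_0$ larger than this bound and than $K+1$.

Since $\|\nabla f(w)\|\ge\|w\|/(2K)$ for $\|w\|\le r_0$, part (b) places the cluster within $O(\rho)$ of $0$. Integrating (b) along segments gives
$$
|F(w)-F(w')-f(w)+f(w')|\le C\rho\|w-w'\|\qquad(\|w\|,\|w'\|\le R_0).\tag{7}
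$$
Parts (a) and (c) also give $A\succeq cI$.

**Lemma 5.** *Assume the condition belonging to the solver. For good data and $\|z\|=O(\rho)$, we have $\|\Psi[z]\|=O(\rho)$. For TRIP, also $\sup_s\|w^s-\bar w^s\|=O(\rho)$. The constants do not depend on $R$.*

*Proof.* For the exact solver, (7) and Condition X give $0\ge J(w)-J(0)\ge\|w\|^2/K-C\rho\|w\|$ at $w=\Psi[z]$.

For TRIP, let $\mathcal T(w)=(I+P)^{-1}(w-\nabla f(w))$. By Lemma 4, $w^0=\bar w^0+O(\rho)$, and $w^{s+1}=\mathcal T(w^s)+O(\rho)$ while $\|w^s\|\le R_0$. Condition T gives $0\preceq I-H\preceq(1-c)(I+P)$. So the derivative of $\mathcal T$ at $0$ contracts the norm $\|\cdot\|_{I+P}$. The errors $e_s=\|w^s-\bar w^s\|_{I+P}$ therefore satisfy
$$
e_{s+1}\le(1-c+C\|\bar w^s\|+Ce_s)\,e_s+C\rho .
$$
While $Ce_s\le c/2$, any $j$ consecutive multipliers have product at most $C'(1-c/2)^j$, because $\sum_s\|\bar w^s\|\le K$. Induction gives $e_s=O(\rho)$ for all $s$. ∎

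## C Proof of Theorem 1

### C.1 Responses That Are Never Trimmed

Put $\eta=a/4$, and put $\bar w^s=0$ for the exact solver. Šidák's inequality [18] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$
\mathbb P\Big(\sup_s|x^T\bar w^s|\le\eta\Big)\ge\prod_se^{-C\|\bar w^s\|}\ge c .
$$
The event still has probability at least $c/2$ after we require $|\nu|\le C$. On it, the conditional density of $y$ is bounded below on $[-\eta,\eta]$. It therefore has a uniform mixture component of constant weight.

Let $\mathcal I$ be the set of observations drawn from this component, and call them *anchors*. Let $\mathcal F$ record everything except the anchor responses $u=(y_i)_{i\in\mathcal I}$. Given $\mathcal F$, the vector $u$ is uniform on $[-\eta,\eta]^{\mathcal I}$. Set $g(u)=X_{\mathcal I}u/n$.

Call $u$ *admissible* if the completed data are good, $|\mathcal I|\ge c_0n$ and $\|g(u)\|\le C\rho$. For small $c_0$, this fails with probability at most $3n^{-4d}$. Condition on an $\mathcal F$ for which some $u_0$ is admissible.

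**Lemma 6.** *The conditional density $p$ of $g(u)$ satisfies $\sup p\le(C\sqrt n)^d$. If $0\le\delta<1$ and $\|g-g'\|\le c\,\delta\sqrt{d/n}$, then $p(g)\le e^{8\delta d}\,p((1-\delta)g')$.*

*Proof.* Linear images of log-concave distributions are log-concave [19]. So $p$ is even, log-concave and maximal at $0$.

Fix a unit vector $e$. We have $\sum_{i\in\mathcal I}(e^Tx_i)^2\ge cn$, and each term is $O(d\log n)=o(n/d)$. Split $\mathcal I$ into $d$ blocks, each with sum at least $cn/(2d)$. Each block sum $B=\sum_iu_i\,e^Tx_i$ is symmetric with $\mathbb EB^4\le3(\mathbb EB^2)^2$. By the Paley–Zygmund inequality, $B\ge(\mathbb EB^2/2)^{1/2}$ with probability at least $1/24$. Hence
$$
\mathbb P\big(e^Tg\ge c_1\sqrt{d/n}\big)\ge24^{-d}.
$$

Let $\mathcal K$ be the convex set $\{p\ge e^{-8d}p(0)\}$. Outside $\mathcal K$,
$$
p(g)\le e^{-4d}\sqrt{p(g)p(0)}\le e^{-4d}p(g/2).
$$
So $\mathbb P(g\notin\mathcal K)\le(2e^{-4})^d<24^{-d}$. By hyperplane separation, $\mathcal K$ contains the open ball of radius $c_1\sqrt{d/n}$ about $0$. Integrating $p$ over this ball bounds $p(0)$.

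For $\delta>0$, write $(1-\delta)g'=(1-\delta)g+\delta v$, where $v\in\mathcal K$. Log-concavity gives $p((1-\delta)g')\ge p(g)^{1-\delta}(e^{-8d}p(0))^\delta\ge e^{-8\delta d}p(g)$. ∎

Let $\mathcal B=\{\|w\|\le R\rho\}$. Choose $R$ large enough to cover the cluster and every use of Lemma 5 below.

Suppose that $w$ is within $R\rho$ of $0$ or of some $\bar w^s$. Since $\rho\max_i\|x_i\|=o(1)$, every anchor has $|r_i(w)|\le2\eta+o(1)$. For admissible $u$, the trimming threshold is at least $4\eta-o(1)$. So every anchor is retained, and the optimal sets at $w$ are the same for all admissible $u$.

Using subscripts to indicate the anchor responses, define on all of $\mathbb R^d$
$$
\Gamma(w)=\nabla F_{u_0}(w)+g(u_0),\qquad\psi(z)=\Psi_{u_0}[z-g(u_0)] .
$$
For admissible $u$, for $w$ as above and for $\|z\|=O(\rho)$,
$$
\nabla F_u(w)=\Gamma(w)-g(u),\qquad \Psi_u[z]=\psi(z+g(u)).\tag{8}
$$
The first identity holds because the optimal sets agree. For the exact solver, the two objectives in the second identity differ by a constant on $\mathcal B$, and Lemma 5 puts all their minimizers in $\mathcal B$. For TRIP, the two runs have the same $w^0$. They stay equal by induction, using Lemma 5 and the first identity.

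### C.2 Two Changes of Variables

With $Z$ and $S(w)$ computed from $u_0$, let
$$
z(w)=\Gamma(w)+Pw,\qquad\mathcal R=\{w\notin Z:\psi(z(w))=w\},\qquad\tilde N(g)=\#\{w\in\mathcal R\cap\mathcal B:\Gamma(w)=g\}.
$$
By (8), $N_M=\tilde N(g(u))$ for admissible $u$. On the region where $S$ is uniquely optimal, $\Gamma$ is affine with derivative $G_S$. Changing variables on each region gives
$$
\int\tilde N(g)p(g)\,dg=\int_{\mathcal R\cap\mathcal B}\det G_{S(w)}\;p(\Gamma(w))\,dw .\tag{9}
$$

The map $z(\cdot)$ is injective on $\mathcal R$, since $\psi$ inverts it. By (6), its image contains every $z$ with $\psi(z)\notin Z$. The remaining $z$ lie in finitely many affine images of the null set $Z$. Hence, for every measurable $\pi\ge0$,
$$
\int_{\mathcal R\cap\mathcal B}\det(G_{S(w)}+P)\,\pi(z(w))\,dw=\int1\{\psi(z)\in\mathcal B\}\,\pi(z)\,dz .\tag{10}
$$

It remains to match the integrands. Put $\delta=\|P\|\delta_n$ and $\Gamma_0=\zeta+g(u_0)$, where $\zeta$ is computed from $u_0$. Define
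$$
\mathcal L(z)=\Gamma_0+H(H+P)^{-1}(z-\Gamma_0).
$$
By Lemma 4(c), on $\mathcal B$,
$$
\mathcal L(z(w))-\Gamma(w)=-P(H+P)^{-1}\big(\Gamma(w)-\Gamma_0-Hw\big)=O(\|P\|\rho^{3/2}).
$$
Since $\rho^{3/2}=o(\delta_n\sqrt{d/n})$, Lemma 6 applies in both directions:
$$
e^{-8\delta d}\,p\Big(\frac{\mathcal L(z(w))}{1-\delta}\Big)\le p(\Gamma(w))\le e^{8\delta d}\,p\big((1-\delta)\mathcal L(z(w))\big).
$$
Also, $\det(G_S+P)/\det G_S=\det(I+P^{1/2}G_S^{-1}P^{1/2})$. By Lemma 4(c), this equals $e^{O(\delta d)}\det(A+P)/\det A$ on $\mathcal B$.

Insert these estimates into (9), and apply (10) with $\pi(z)=p((1-\delta)^{\pm1}\mathcal L(z))$. The Jacobian of $\mathcal L$ has absolute value $|\det H|/\det(H+P)$. Writing $D$ for the determinant ratio in (5), we obtain
$$
De^{-C\delta d}\;\mathbb P\Big(\psi\big(\mathcal L^{-1}((1-\delta)g)\big)\in\mathcal B\,\Big|\,\mathcal F\Big)\le\int\tilde Np\le De^{C\delta d}.
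$$
If $\|g\|\le C\rho$, then $\mathcal L^{-1}((1-\delta)g)=O(\rho)$. By Lemma 5, the probability on the left is therefore at least $\mathbb P(u\text{ admissible}\mid\mathcal F)$.

Both $N_M$ and $\tilde N$ are at most $n^{2d}$. Averaging over $\mathcal F$ gives
$$
\mathbb EN_M=De^{O(\delta d)}\big(1-O(n^{-4d})\big)+O(n^{-2d}).
$$
Since $D\ge c^d$, this proves (5). ∎

For the comparison count $N_{\rm all}$, omit the restriction to $\mathcal R$ in (9). Lemma 6 compares $p(\Gamma(w))$ with $p((1-\delta_n)^{\pm1}(\Gamma_0+Hw))$. Direct integration then gives $e^{O(d\delta_n)}\det A/|\det H|$.

## D Proof of Theorem 2

Put $\kappa=\tau/n$. For good data, Lemma 5 with $P=0$ places the global minimizer $\hat w$ of $F$ in the cluster. It is a fixed point, so $\mathbb P(N_M=0)\le n^{-4d}$.

Theorem 1 gives $\mathbb EN_M\le e^{C\kappa d+C/n}$. The first bound follows from $\mathbb P(N_M\ge2)\le\mathbb EN_M-1+\mathbb P(N_M=0)$ when $\kappa d\le1$, and is trivial otherwise. The second is Markov's inequality. We prove the third in three steps. The asymptotic statements then follow from the three bounds.

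### D.1 The Global Optimum Has a Margin

Let $\hat S=S(\hat w)$. Let $\theta$ be the midpoint of the absolute residuals of ranks $n-k$ and $n-k+1$ at $\hat w$. Put $\Delta_l=||r_l(\hat w)|-\theta|$.

**Lemma 7.** *With probability at least $1-Ce^{-d}$, the data are good and*
$$
\min_l\Delta_l\ge\frac{cd}n,\qquad\sum_l\frac{x_lx_l^T}{\Delta_l^2}\preceq\frac{Cn^2}d\,I.\tag{11}
$$

*Proof.* For $w\in\mathcal B$, let $i$ and $j$ be the indices of ranks $n-k$ and $n-k+1$. Let $T_L=\{l:||r_l|-|r_i||\le L/n\}$. Say that $w$ is *typical* if
$$
\|x_ir_i-x_jr_j\|^2\ge c_2d\qquad\text{and}\qquad\|X_{T_L}\|^2\le C_2L\ \text{ for all }L\in\{d,2d,4d,\dots\}\text{ with }L\le\eta n .
$$

We first show that, for any prescribed constant $C_3$, we can choose $c_2$ and $C_2$ so that each fixed $w\in\mathcal B$ satisfies
$$
\mathbb P(\text{the data are good and }w\text{ is not typical})\le e^{-C_3d}.\tag{12}
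$$
The variables $U_l=q(w,|r_l|)$ are independent and uniform, and $|U_l-U_i|\le L/n$ for $l\in T_L$. For good data, the order statistic $U_i$ lies in $[a/2,(1+a)/2]$. Given such a value, $|T_L|-1$ is bounded by a sum of two binomial variables with total mean at most $4L$. So $|T_L|\le C'L$ except with probability $e^{-(C_3+3)L}$.

Now condition on all residuals. The covariates remain independent. By Bayes' rule, each one with $|r_l|\le C$ has density at most $C$ times the standard Gaussian density. Therefore $\|X_{T_L}\|^2>C_2L$ has probability at most
$$
C^{|T_L|}\exp\Big(-\tfrac12\big(\sqrt{C_2L}-\sqrt d-\sqrt{|T_L|}\big)^2\Big).
$$
Given also $x_i$, the first requirement fails only if $x_j$ lies in a ball of radius $C\sqrt{c_2d}$. This has probability at most $(C\sqrt{c_2})^d$. Taking $C_2$ large and $c_2$ small, and summing over $L$, proves (12).

Next we transfer (12) to the random point $\hat w$. By Lemma 4(c), $\hat w$ lies in $\mathcal B'=\{\|w\|\le C\sqrt{d/n}\}$ except with probability $2e^{-d}$.

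Use the anchors of Appendix C, and take an $\mathcal F$ with $\mathbb P(u\text{ admissible}\mid\mathcal F)\ge\frac12$. This excludes probability at most $6n^{-4d}$. Anchors belong to no $T_L$ and differ from $i,j$. So the set $\mathcal E$ of atypical points of $\mathcal B'\setminus Z$ is the same for all admissible $u$, and
$$
\mathrm{vol}(\mathcal E)\le2\int_{\mathcal B'}\mathbb P(\text{good},\ w\text{ not typical}\mid\mathcal F)\,dw .
$$
An admissible $u$ has a trap in $\mathcal E$ only if $g(u)\in\Gamma(\mathcal E)$. Since $G_S\preceq2I$, Lemma 6 bounds the probability of this event by $(C\sqrt n)^d\,2^d\,\mathrm{vol}(\mathcal E)$. We have $\mathrm{vol}(\mathcal B')\le(C/\sqrt n)^d$. So the average over $\mathcal F$ is at most $C^de^{-C_3d}$, which is at most $e^{-d}$ for large $C_3$.

Finally, suppose that $\hat w$ is typical. Swap $i$ and $j$ in $\hat S$. The new quadratic has value $F(\hat w)+(r_j^2-r_i^2)/(2n)$ and gradient $(x_ir_i-x_jr_j)/n$ at $\hat w$. Its Hessian is at most $2I$, and its minimum is at least $F(\hat w)$. Hence $r_j^2-r_i^2\ge c_2d/(2n)$, which gives the first part of (11).

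It follows that $\Delta_l\ge c\max(d/n,\,||r_l|-|r_i||)$. Group the indices by the first $T_L$ that contains them. Group $L$ contributes at most $C(n/L)^2L$ to the sum in (11), and the remaining indices contribute at most $Cn$. The total is at most $Cn^2/d$. ∎

Call the data *regular* if they are good and satisfy (11).

### D.2 Optima of Nearby Data Are Fixed Points

Put $\beta=c_4\kappa d/n$, where $c_4$ is a small constant.

**Lemma 8.** *Let $(X,\mathbf y')$ be regular, with optimum $(\hat w,\hat S)$. Suppose that $\|\xi\|_\infty\le2\beta$ and that $\xi$ has $O(n\rho)$ nonzero entries. For the responses $\mathbf y'+\xi$, the least-squares fit on $\hat S$ is a fixed point in the cluster. Its only optimal set is $\hat S$.*

*Proof.* The fit moves by $v_0=(X_{\hat S}X_{\hat S}^T)^{-1}X_{\hat S}\xi_{\hat S}$. Lemma 4(a) gives $\|v_0\|\le C\beta\rho\sqrt{\log n}$, so $\max_l|x_l^Tv_0|\le\beta$. After translating the parameter by $v_0$, we may therefore assume that
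$$
X_{\hat S}\xi_{\hat S}=0,\qquad\|\xi\|_\infty\le3\beta .
$$
The fit is then $\hat w$. For small $c_4$ we have $6\beta\le\min_l\Delta_l$, so $\hat S$ is still its only optimal set.

Let $\tilde F$ be the perturbed objective, and let $S$ be optimal for it at $\hat w+v$. Write $r_l$ for the unperturbed residuals at $\hat w$, and put $E_l=\xi_l(r_l-x_l^Tv+\xi_l/2)$. The perturbation adds $\sum_{l\in S}E_l$ to $nQ_S(\hat w+v)$. Because $X_{\hat S}\xi_{\hat S}=0$, it adds $\sum_{l\in\hat S}E_l$ to $nQ_{\hat S}(\hat w)$. Global optimality for $\mathbf y'$ therefore gives
$$
n\big(\tilde F(\hat w+v)-\tilde F(\hat w)\big)\ge-\sum_{l\in S\triangle\hat S}|E_l| .
$$

Pair the indices $i\in\hat S\setminus S$ with the indices $j\in S\setminus\hat S$. The order of their absolute residuals has reversed, so $\Delta_i+\Delta_j\le|x_i^Tv|+|x_j^Tv|+6\beta$. Thus
$$
\Delta_i+\Delta_j\le2\big(|x_i^Tv|+|x_j^Tv|\big).
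$$
One member $l$ of each pair therefore has $(x_l^Tv)^2\ge\Delta_l^2/4$. By (11), there are at most $Cn^2\|v\|^2/d$ pairs. The same inequality gives $|E_i|+|E_j|\le C\beta(1+(x_i^Tv)^2+(x_j^Tv)^2)$. Summing over the pairs,
$$
\sum_{l\in S\triangle\hat S}|E_l|\le C\beta\Big(\frac{n^2}d+n\Big)\|v\|^2\le\frac{\kappa n}4\|v\|^2
$$
for small $c_4$. So $v=0$ uniquely minimizes $\tilde F(\hat w+v)+\frac\kappa2\|v\|^2$. ∎

### D.3 Compressing the Sample Space

As in Appendix C.1, split off a uniform component of the response distribution, this time on $[t-\eta,t+\eta]$. Let $\mathcal J$ be the set of observations drawn from it. Then $|\mathcal J|\ge cn$ except with probability $e^{-cn}$. Condition on everything except their responses $u$, which are uniform on $[t-\eta,t+\eta]^{\mathcal J}$.

For regular $u$, define
$$
\Phi(u)_i=\begin{cases}u_i+\beta,&i\in\hat S(u),\\ u_i-\beta,&i\notin\hat S(u).\end{cases}
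$$
By Lemma 4(b), retained coordinates are at most $t+o(1)$ and trimmed coordinates are at least $t-o(1)$. So $\Phi$ takes values in the smaller cube $[t-\eta+\beta,\,t+\eta-\beta]^{\mathcal J}$.

Suppose that $u$ and $u'$ are regular and $\Phi(u')=\Phi(u)$. Then $\|u-u'\|_\infty\le2\beta\le\rho$, and $u-u'$ is supported on $\hat S(u)\triangle\hat S(u')$. By Lemma 4(c), each of these two sets is within $Cn\rho$ elements of its own $S^\circ$. The two sets $S^\circ$ also differ in at most $Cn\rho$ elements.

Lemma 8 now shows that $\hat S(u')$ yields a fixed point for the data $u$. Distinct preimages $u'$ have distinct sets $\hat S(u')$, so they yield distinct fixed points. Hence $\Phi(u)$ has at most $N_M(u)$ regular preimages.

On the set $\Omega$ of regular $u$ with $N_M(u)\le m$, the map $\Phi$ is therefore at most $m$-to-one. It is a translation on each of finitely many pieces, so $\mathrm{vol}(\Omega)\le m(2\eta-2\beta)^{|\mathcal J|}$. The conditional probability of $\Omega$ is at most
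$$
m(1-\beta/\eta)^{|\mathcal J|}\le m\,e^{-c\kappa d}.
$$
Adding the failure probability from Lemma 7 completes the proof. ∎

## E Proof of Corollary 3

Gaussian integration by parts gives
$$
\nabla f(w)=h\Big(\sqrt{1+\|w-w^*\|^2}\Big)\,(w-w^*).
$$
Take $w^\circ=w^*$. Then $A=aI$ and $H=hI$, and Condition X holds with $P=0$. Condition T holds with $\bar w^s\equiv w^*$, because $\mathbb E[xy]=w^*$.

For good data, every trap lies within $R_0$ of $w^*$ and satisfies $\|\nabla f\|=O(\rho)$. So every trap belongs to the cluster. The remaining data contribute at most $n^{-2d}$ to the expected count, and Theorem 1 gives part 1.

For part 2, each exact step decreases $F$ by at least $\kappa/2$ times its squared length. So the iterates are bounded and the steps tend to zero. By continuity, every limit point $\mu$ minimizes (3) with prior mean $\mu$. By the third generic property, it is a fixed point.

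If there is only one fixed point, every run therefore converges to the LTS estimator. Otherwise, a run started at another fixed point stays there. Theorem 2 gives the claim. ∎
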